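\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Uset}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\Was}{\mathcal{W}_2}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}

\title{Computing the stochastic turnpike under input constraints:\\ optimal accuracy exponents for stable, strongly convex problems with diffuse noise}
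\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of computing the optimal stationary process of a discrete-time stochastic optimal control problem. The system is linear and stable, and the input is confined to a closed convex set. The stage cost is convex with Lipschitz gradient, is strongly convex in the input, and may include a variance penalty. The additive i.i.d.\ noise has finite variance and is accessed through samples. If the noise has a density, then for every $\gamma>0$ the optimal feedback can be evaluated to root-mean-square accuracy $\eps$ with $O(\eps^{-2-\gamma})$ expected operations. If the noise splits into a known Gaussian part in the input directions and an independent part that can be sampled, then the optimal stationary distribution can be sampled to Wasserstein accuracy $\eps$ with $O(\eps^{-1-\gamma})$ expected operations. The exponents $2$ and $1$ cannot be lowered and depend neither on the dimension nor on the conditioning. The prefactors are polynomial in the input dimension and in parameters of the noise and the cost, with a degree that depends on $\gamma$ and on the conditioning.
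\end{abstract}

\section{Introduction}

A deterministic turnpike theorem relates a dynamic optimization problem on a long horizon to a much simpler object, the optimal steady state. Such theorems originate in mathematical economics \cite{Dorfman}. They are closely tied to dissipativity in the sense of Willems \cite{Willems}, and they underlie the analysis of economic model predictive control \cite{Gruene}. Much of their use comes from the fact that the steady state is cheap to compute, since it solves a finite-dimensional program.

Under persistent noise this advantage seems to be lost. Schie{\ss}l, Ou, Faulwasser, Baumann, and Gr\"une \cite{Source} considered linear-quadratic problems with non-Gaussian noise and a variance penalty. They showed that the turnpike is then a stationary stochastic process, that a mean-square dissipation inequality holds at this process, and that its distribution solves an optimization problem over probability measures and feedback laws. Nonlinear versions and consequences for predictive control are given in \cite{Relation,StabMPC}. Among the questions left open in \cite{Source} are the treatment of constraints and the efficient approximation of the stationary distribution. The two are linked. Once the input is constrained, no Riccati equation describes the optimal feedback, and predictive schemes commonly optimize over a restricted class of policies instead; see, e.g., \cite{Hokayem}.

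General methods suggest that the unrestricted problem is expensive. For scenario trees \cite{ShapiroNem} and dynamic stochastic approximation \cite{LanZhou}, the exponent of the accuracy $\eps$ grows with the number of stages, and approximating a stationary problem takes of order $\log(1/\eps)$ stages. In the bounds for dual dynamic programming in \cite{Lan,Leclere}, the exponent grows with the state dimension; dimension-free bounds for strongly convex problems with a given number of stages appear in \cite{Barros}. The recursive gradient method of \cite{ZhangJaillet} has a cost per stage independent of dimension and horizon, but its general bound is exponential in $\eps^{-2}$. Random grids \cite{Rust} need an explicit transition density and avoid the curse of dimensionality only in special cases \cite{Bray}.

The closest earlier results are of multilevel or recursive type. For discounted problems with finitely many actions, \cite{Beck} gives a polynomial bound whose exponent depends on the discount factor. If such problems are regularized by entropy, the smoothness of the Bellman operator gives the exponent $4$ \cite{Grill}. For a fixed number of nested conditional expectations, \cite{Sen} reaches the Monte Carlo exponent $2$ under regularity conditions. In our problem the nesting is infinitely deep, and the constraint puts a nondifferentiable projection at every level.

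In this paper we show that a noise density compensates for this lack of smoothness. We consider stable linear systems with convex input constraints and convex costs that have a Lipschitz gradient and are strongly convex in the input. The variance penalty of \cite{Source} is included. For every $\gamma>0$ we prove the following.
\begin{itemize}
\item If the noise has a density, or is merely diffuse along the inputs, the optimal stationary feedback can be evaluated to accuracy $\eps$ with $O(\eps^{-2-\gamma})$ expected operations (Theorem~\ref{thm:feedback}). The density is never evaluated and need not be continuous. The resulting controller follows the turnpike in mean square and is $\eps^2$-optimal in average cost (Corollary~\ref{cor:loop}).
\item If the noise has a known Gaussian component in the input directions and the remainder can be sampled, the stationary distribution can be sampled to Wasserstein accuracy $\eps$ with $O(\eps^{-1-\gamma})$ expected operations (Theorem~\ref{thm:sampling}).
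\item Both exponents are optimal when the noise law is known through samples, already for a scalar problem (Theorem~\ref{thm:lower}).
\end{itemize}
Thus the optimal feedback has the same accuracy exponent as a single expectation, and simulating the optimal closed loop is strictly cheaper than computing its input. To our knowledge, no bound with an exponent independent of dimension and conditioning has been published for this class. For fixed conditioning and, for instance, noise with i.i.d.\ Gaussian or uniform components, the prefactors are polynomial in the dimension. Their degree depends on the conditioning and on $\gamma$, and we make no claim about practical efficiency.

The main idea is as follows. A controller with error $\delta$ loses only $O(\delta^2)$ in cost. A difference quotient of simulated costs with step $\delta$ therefore estimates the gradient of the value function with bias $O(\delta)$, which is no gain. However, the two simulations start from states whose laws are close in total variation. Their expected losses almost cancel, and the bias is $o(\delta)$. A mean-square dissipation inequality keeps the two paths close, so that the variance can be held at $O(\delta^2)$. Averaging then produces a more accurate controller at the Monte Carlo price. The quadratic loss is familiar from the interpretation of policy iteration as Newton's method \cite{Puterman}. We also use multilevel averaging \cite{Heinrich,Giles} and martingale control variates \cite{Henderson}.

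Section~\ref{sec:setting} states the problem and collects facts about its finite-horizon versions. Section~\ref{sec:dissi} constructs the optimal stationary pair and proves dissipativity. Sections~\ref{sec:feedback} and~\ref{sec:sampling} contain the two upper bounds, and Section~\ref{sec:example} gives the example for the lower bounds. Section~\ref{sec:conclusion} lists open questions.

\medskip\noindent\textbf{Notation:} We write $|x|$ for the Euclidean norm, $|x|_S^2=x^\top Sx$, and $\|A\|$ for the operator norm. For a random vector, $\|X\|_p=(\E|X|^p)^{1/p}$. The total variation distance of two laws is $d_{TV}(X,Y)=\sup_D|\Prob(X\in D)-\Prob(Y\in D)|$, and $\Was$ is the Wasserstein distance of order $2$. We set $s_+=\max\{s,0\}$ and $\delta_i=2^{-i}$.

\section{Setting and preliminary results}\label{sec:setting}

\subsection{Problem formulation}

For $A\in\R^{n\times n}$, $B\in\R^{n\times l}$, and $\Uset\subseteq\R^l$ we consider
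\begin{equation}\label{eq:sys}
X(k+1)=AX(k)+BU(k)+W(k),\qquad U(k)\in\Uset .
\end{equation}
The $W(k)$, $k\in\mathbb Z$, are independent copies of a random vector $W$. We work with a filtration $(\F_k)$ such that $W(k)$ is $\F_{k+1}$-measurable and independent of $\F_k$, so randomized controls are allowed. A solution $Z=(X,U)$ of \eqref{eq:sys} is \emph{admissible} if each $Z(k)$ is $\F_k$-measurable and square integrable. The stage cost is
\begin{equation}\label{eq:cost}
\ell(Z)=\E[g(Z)]+\operatorname{Tr}(S\operatorname{Cov}(Z)).
\end{equation}
A \emph{stationary pair} is an admissible solution for which the law of $Z(k)$ does not depend on $k\ge0$. It is \emph{optimal} if it minimizes $\ell$ among all stationary pairs. The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
There are $\alpha\in[0,1)$, $0<\mu\le L$, and $\sigma\ge1$ such that:
\begin{itemize}
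\item[(i)] $\|A\|\le\alpha$, $\|B\|\le1$, and $\Uset$ is closed and convex with $0\in\Uset$;
\item[(ii)] $\nabla g$ is $L$-Lipschitz and $g(x,u)-\frac\mu2|u|^2$ is convex on $\R^{n+l}$;
\item[(iii)] $S$ is symmetric positive semidefinite with $\|S\|\le L$;
\item[(iv)] $\|W\|_2\le\sigma$ and $|\nabla g(0,0)|\le\sigma$.
\end{itemize}
\end{assumption}

The letters $C,c$ denote positive constants and $q$ a constant in $(\alpha,1)$. They depend only on $\alpha,\mu,L$, and $C,c$ may also depend on a parameter $\gamma\in(0,1]$ introduced below. Their values may increase from line to line.

\begin{definition}
Let $\omega(r):=\sup_{|v|\le r}d_{TV}(W,W+Bv)$. The noise is \emph{diffuse along the inputs} if $\omega(r)\to0$ as $r\to0$.
\end{definition}

\begin{remark}\label{rem:scope}
Translation is continuous in $L^1$, so every noise with a Lebesgue density is diffuse along the inputs. So is $W=E\tilde W$ if $\tilde W$ has a density and $\operatorname{im}B\subseteq\operatorname{im}E$. If the components of $W$ are independent with densities of total variation at most $b$, then $\omega(r)\le b\sqrt n\,r$.

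Every Schur stable $A$ satisfies (i) after a linear change of coordinates and a scaling of the input. If $\Uset=\R^l$, the pair $(A,B)$ is stabilizable, and $g$ is strongly convex, one first subtracts a stabilizing linear feedback from the input. This covers the examples in \cite[Section~6]{Source}, including the one with gamma-distributed noise.
\end{remark}

An algorithm knows $A$, $B$, $S$, and the numerical parameters in our statements. One \emph{operation} is an evaluation of $(g,\nabla g)$, a Euclidean projection $\Pi$ onto $\Uset$, a draw of the noise or of an auxiliary random number, a matrix-vector product, or an elementary operation on vectors or reals. The \emph{work} of a randomized procedure is its expected number of operations. A procedure $\hat z$ \emph{estimates $z$ with error $\delta$} if $\|\hat z-z\|_2\le\delta$. Unless we say otherwise, every call uses fresh randomness. Bounds for deterministic arguments then hold conditionally for random arguments.

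\subsection{Finite horizons and their limit}

The objects in this subsection are built from $g$ alone. The variance penalty returns in Theorem~\ref{thm:dissi}. Put $\bar L=L/(1-\alpha^2)$.

\begin{lemma}\label{lem:step}
Let $F$ be convex with $\bar L$-Lipschitz gradient, and let
\begin{equation}\label{eq:QV}
Q(x,u)=g(x,u)+F(Ax+Bu),\qquad V(x)=\min_{u\in\Uset}Q(x,u).
\end{equation}
The minimizer $\pi(x)$ is unique, $C$-Lipschitz in $x$, and continuous under pointwise convergence of $\nabla F$. It satisfies $\mu|\pi(0)|\le\sigma+|\nabla F(0)|$. The function $V$ is convex with $\bar L$-Lipschitz gradient. With $y=Ax+B\pi(x)$ we have, for all $u\in\Uset$,
\begin{equation}\label{eq:kkt}
\begin{gathered}
\nabla V(x)=\nabla_xg(x,\pi(x))+A^\top\nabla F(y),\\
\big(\nabla_ug(x,\pi(x))+B^\top\nabla F(y)\big)^\top(u-\pi(x))\ge0 .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
Strong convexity gives a unique minimizer and the variational inequality. Taking $u=0$ bounds $\pi(0)$. Adding the inequalities for two sets of data $(x,F)$ and $(x',F')$ gives
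$\mu|\pi(x)-\pi'(x')|\le|\nabla_uQ(x,\pi(x))-\nabla_uQ'(x',\pi(x))|$, which proves the continuity statements. The partial minimum $V$ is convex, and
\[
V(x+h)\le Q(x+h,\pi(x))\le V(x)+\nabla_xQ(x,\pi(x))^\top h+\tfrac12(L+\alpha^2\bar L)|h|^2 .
\]
Since $L+\alpha^2\bar L=\bar L$, the remaining claims follow.
\end{proof}

Let $F_0=0$. For $t\ge1$ define $V_t,\pi_t$ from $F_{t-1}$ by Lemma~\ref{lem:step}, and set $F_t(y)=\E V_t(y+W)$. We now describe $\nabla F_t(y)$ by a fixed-point equation that couples only neighboring times.

Fix $t\ge1$ and $y\in\R^n$. Let $\Hs$ be the Hilbert space of tuples $\zz$ with entries $X(k),U(k)$, $1\le k\le t$, and $P(k)$, $0\le k<t$. An entry with index $k$ is a square integrable function of $W(0),\dots,W(k-1)$, and $\|\zz\|_\Hs^2$ is the sum of the second moments of all entries. Set $P(t)=0$ and
\[
\Psi(\zz)(k)=\nabla_xg(X(k+1),U(k+1))+A^\top P(k+1).
\]
For $\tau,\eta\in(0,1]$ define $\T\zz=(X^+,U^+,P^+)$ by
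\begin{align*}
X^+(1)&=y+W(0),\qquad X^+(k+1)=AX(k)+BU(k)+W(k),\\
U^+(k)&=(1-\eta)U(k)+\eta\,\Pi\big(U(k)-\tau(\nabla_ug(X(k),U(k))+B^\top P(k))\big),\\
P^+(k)&=\E[\Psi(\zz)(k)\mid W(0),\dots,W(k-1)].
\end{align*}
By \eqref{eq:kkt}, a fixed point $\zz^*$ is given by the trajectory with $U(k)=\pi_{t-k+1}(X(k))$, together with $P(k)=\nabla F_{t-k}(AX(k)+BU(k))$ and $P(0)=\nabla F_t(y)$.

\begin{lemma}\label{lem:contract}
There are $\tau,\eta$ and $q_0<1$, depending only on $\alpha,\mu,L$, and a $C$-Lipschitz function $\En$ on $\Hs$ with $\En(\zz^*)=0$ such that
\[
\En(\T\zz)\le q_0\En(\zz),\qquad \|\zz-\zz^*\|_\Hs\le C\En(\zz).
\]
In particular,
\begin{equation}\label{eq:apost}
\|\zz-\zz^*\|_\Hs\le C\|\T\zz-\zz\|_\Hs .
\end{equation}
\end{lemma}

\begin{proof}
For given $U$, let $\mathcal X(U)$ and $\mathcal P(U)$ solve $X^+=X$ and $P^+=P$. Since $\alpha<1$, both maps are $C$-Lipschitz. The functional $\sum_k\E g(\mathcal X(U)(k),U(k))$ is $\mu$-strongly convex. Its gradient $\nabla_ug(\mathcal X(U),U)+B^\top\mathcal P(U)$ is $C$-Lipschitz. For $\tau=1/C$, the projected gradient step is therefore a contraction with factor $1-\tau\mu$ and fixed point $U^*$.

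Put $e_U=\|U-U^*\|_\Hs$, $e_X=\|X-\mathcal X(U)\|_\Hs$, and $e_P=\|P-\mathcal P(U)\|_\Hs$. Then $\|U^+-U\|_\Hs\le C\eta(e_U+e_X+e_P)$, and hence
\begin{align*}
e_U^+&\le(1-\eta\tau\mu)e_U+C\eta(e_X+e_P),\\
e_X^+&\le\alpha e_X+C\eta(e_U+e_X+e_P),\\
e_P^+&\le\alpha e_P+Le_X+C\eta(e_U+e_X+e_P).
\end{align*}
For $d=e_P+(1+2L/(1-\alpha))e_X$ and a constant $C_1$ independent of $\eta$, this gives
\[
e_U^+\le(1-\eta\tau\mu)e_U+C_1\eta d,\qquad d^+\le\tfrac{1+\alpha}2d+C_1\eta(e_U+d).
\]
Thus $\En=e_U+\frac{\tau\mu}{2C_1}d$ has the stated properties if $\eta$ is small. Inequality \eqref{eq:apost} follows from $(1-q_0)\En(\zz)\le\En(\zz)-\En(\T\zz)$.
\end{proof}

\begin{lemma}\label{lem:limit}
There is a convex function $F$ with $\bar L$-Lipschitz gradient such that
\begin{equation}\label{eq:trunc}
|\nabla F_t(y)-\nabla F(y)|\le Cq^t(\sigma+|y|)\qquad(t\ge0).
\end{equation}
The associated $V$ and $\pi$ satisfy $|\pi(x)|\le C(\sigma+|x|)$ and, for a constant $\bar g$,
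\begin{equation}\label{eq:bellman}
\E V(y+W)=F(y)+\bar g .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:apost}, $\|\zz^*\|_\Hs\le C\|\T0\|_\Hs\le C(|y|+\sigma\sqrt t)$. Iterate $\T$ from $0$ on the horizons $t$ and $t+1$. An update at index $k$ uses only indices up to $k+1$, so after $j$ steps the entries with index at most $t-j$ agree. In particular, $P(0)$ agrees after $t$ steps. Lemma~\ref{lem:contract} gives
\[
|\nabla F_{t+1}(y)-\nabla F_t(y)|\le Cq_0^t\sqrt{t+1}\,(\sigma+|y|).
\]
Hence $F=\lim_t(F_t-F_t(0))$ exists and satisfies \eqref{eq:trunc}. By Lemma~\ref{lem:step}, $\pi_t\to\pi$ and $\nabla V_t\to\nabla V$ pointwise, and all these functions are bounded by $C(\sigma+|x|)$. Dominated convergence yields $\nabla F(y)=\E\nabla V(y+W)$, which implies \eqref{eq:bellman}.
\end{proof}

From now on $F,Q,V,\pi$ denote these limit objects. The \emph{loss} of an input $u\in\Uset$ at the state $x$ is
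\begin{equation}\label{eq:loss}
a(x,u):=Q(x,u)-V(x)\ge\tfrac\mu2|u-\pi(x)|^2 .
\end{equation}

\section{Stationary solutions and mean-square dissipativity}\label{sec:dissi}

We first show that the closed loop forgets perturbations in mean square.

\begin{lemma}\label{lem:iss}
Let $X$ and $X'$ be adapted and square integrable, with
\begin{align*}
X(k+1)&=AX(k)+B\pi(X(k))+W(k)+d(k),\\
X'(k+1)&=AX'(k)+B\pi(X'(k))+W(k).
\end{align*}
Then
\begin{equation}\label{eq:iss}
\|X(k)-X'(k)\|_2\le Cq^k\|X(0)-X'(0)\|_2+C\max_{j<k}\|d(j)\|_2 .
\end{equation}
Moreover, $\|X'(k)\|_2\le C(\sigma+\|X'(0)\|_2)$.
\end{lemma}

\begin{proof}
Take two states $x,x'$ with inputs $\pi(x),\pi(x')$. Write $y=Ax+B\pi(x)$, and let $\Delta$ denote the difference between unprimed and primed quantities. By convexity of the square,
\begin{equation}\label{eq:young}
|A\Delta x+B\Delta u|^2\le\alpha|\Delta x|^2+|\Delta u|^2/(1-\alpha).
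\end{equation}
The variational inequalities give $(\Delta\nabla_ug+B^\top\Delta\nabla F)^\top\Delta u\le0$. Together with \eqref{eq:kkt} this yields
\[
(\Delta\nabla V)^\top\Delta x\ge(\Delta\nabla g)^\top(\Delta x,\Delta u)+(\Delta\nabla F)^\top\Delta y\ge\mu|\Delta u|^2+(\Delta\nabla F)^\top\Delta y .
\]
Let $c_0=\mu(1-\alpha)$ and $\mathcal N(x,x')=(\Delta\nabla V)^\top\Delta x+c_0|\Delta x|^2$. This quantity lies between $c_0|\Delta x|^2$ and $(\bar L+c_0)|\Delta x|^2$. By \eqref{eq:bellman} and \eqref{eq:young},
\[
\E\,\mathcal N(y+W,y'+W)\le\mathcal N(x,x')-c_0(1-\alpha)|\Delta x|^2\le q^2\mathcal N(x,x').
\]
This proves \eqref{eq:iss} for $d=0$.

In general, let $X^{(j)}$ be the unperturbed closed loop started from $X(j)$ at time $j$. The processes $X^{(j)}$ and $X^{(j+1)}$ differ by $d(j)$ at time $j+1$. Their $L^2$ distance at time $k$ is therefore at most $Cq^{k-j-1}\|d(j)\|_2$, and summation gives \eqref{eq:iss}. For the last claim take $X=0$ and $d(k)=-B\pi(0)-W(k)$.
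\end{proof}

By this lemma, the closed-loop trajectories started from $0$ at time $-j$ converge in $L^2$ as $j\to\infty$. The limit is a stationary pair. It is a time-invariant function of the past noise, and its $L^2$ norm is at most $C\sigma$.

To include the variance penalty, let $g_m(z)=g(z)+|z-m|_S^2$ for $m\in\R^{n+l}$. Then
\begin{equation}\label{eq:var}
\ell(Z)=\E g_m(Z)-|\E Z-m|_S^2 .
\end{equation}
All preceding results apply to $g_m$, with $L$ replaced by $3L$ and $\sigma$ by $\sigma+C|m|_S$. We mark the resulting objects by a superscript $m$. In particular, $Z^m$ is the stationary pair just constructed, and we set $\Phi(m)=\E Z^m(0)$.

The next theorem extends the mean-square dissipativity of \cite{Source} to our setting. The linear part of the storage function is a stationary supporting price, as in \cite{Arkin}.

\begin{theorem}\label{thm:dissi}
We have $|\Phi(m)-\Phi(m')|_S\le q|m-m'|_S$, and $\Phi$ has a fixed point $m^*$ with $|m^*|_S\le C\sigma$. Put $Z^s=(X^s,U^s)=Z^{m^*}$ and $\ell^s=\ell(Z^s(0))$. There is a storage function $\lambda$, bounded from below, such that every admissible $Z$ satisfies
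\begin{equation}\label{eq:dissi}
\ell(Z(k))-\ell^s+\lambda(k,X(k))-\lambda(k+1,X(k+1))\ge\tfrac{\mu(1-\alpha)^2}2\,\E|X(k)-X^s(k)|^2 .
\end{equation}
The pair $Z^s$ is optimal, and every optimal stationary pair has the same state distribution $\varrho^s$.
\end{theorem}

\begin{proof}
Let $\Delta=Z-Z^m$ and $\lambda^m(k,X)=-\E[\nabla V^m(X^m(k))^\top(X-X^m(k))]$. By convexity and \eqref{eq:kkt},
\begin{align*}
g_m(Z(k))-g_m(Z^m(k))\ge{}&\nabla V^m(X^m(k))^\top\Delta X(k)+\tfrac\mu2|\Delta U(k)|^2+|\Delta(k)|_S^2\\
&-\nabla F^m(AX^m(k)+BU^m(k))^\top\Delta X(k+1).
\end{align*}
Since $\Delta X(k+1)$ is $\F_k$-measurable, \eqref{eq:bellman} gives
\begin{equation}\label{eq:dissim}
\begin{split}
&\E g_m(Z(k))-\E g_m(Z^m(k))+\lambda^m(k,X(k))-\lambda^m(k+1,X(k+1))\\
&\qquad\ge\tfrac\mu2\E|\Delta U(k)|^2+\E|\Delta(k)|_S^2 .
\end{split}
\end{equation}
Take $Z=Z^{m'}$ and add the same inequality with $m$ and $m'$ exchanged. The storage terms cancel by joint stationarity, which leaves
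\[
2(\Phi(m)-\Phi(m'))^\top S(m-m')\ge\mu\E|\Delta U|^2+2\E|\Delta|_S^2 .
\]
Joint stationarity also gives $\|\Delta X\|_2\le\|\Delta U\|_2/(1-\alpha)$. The right-hand side is therefore at least $(2+1/C)|\Phi(m)-\Phi(m')|_S^2$, and $\Phi$ is a contraction in $|\cdot|_S$. Since $\Phi(m)$ depends only on $m$ modulo $\ker S$, it has a fixed point, and $|m^*|_S\le|\Phi(0)|_S/(1-q)\le C\sigma$.

Now combine \eqref{eq:var}, \eqref{eq:dissim}, and \eqref{eq:young} for $m=m^*$. This proves \eqref{eq:dissi} with
\[
\lambda(k,X)=\lambda^{m^*}(k,X)+\tfrac{\mu(1-\alpha)}2\E|X-X^s(k)|^2 ,
\]
which is bounded from below by the Cauchy--Schwarz inequality. Finally, let $Z$ be a stationary pair with state distribution $\varrho$. Averaging \eqref{eq:dissi} over time gives $\ell(Z(0))-\ell^s\ge\frac12\mu(1-\alpha)^2\Was(\varrho,\varrho^s)^2$.
\end{proof}

We call $\pi^*:=\pi^{m^*}$ the \emph{optimal feedback} and write $a^*$ for the corresponding loss. The rest of the paper concerns the computation of $\pi^*$ and $\varrho^s$.

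\section{Evaluation of the optimal feedback}\label{sec:feedback}

We construct the algorithm in a series of lemmas, which concern $g$ alone. The variance penalty is added in the proof of Theorem~\ref{thm:feedback}.

\subsection{A starting estimator}

The first lemma has a large exponent that depends on the conditioning. We will use it only at accuracies that do not depend on $\eps$. It combines the multilevel fixed-point iteration of \cite{Beck} with recursive evaluation at single noise histories, as in \cite{ZhangJaillet}.

\begin{lemma}\label{lem:base}
For $\delta\in(0,1]$, the vector $\nabla F(y)$ can be estimated with error $\delta$ and work at most $C(\sigma/\delta)^c(1+|y|)^{1/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:trunc} it suffices to estimate $\nabla F_t(y)$ for $t=\lceil C\log(e(\sigma+|y|)/\delta)\rceil$. Let $\bar\zz$ be the fixed point of $\T$ for the problem with $W=0$. By \eqref{eq:apost}, $\|\bar\zz-\zz^*\|_\Hs\le C\sigma\sqrt t$. Hence $\lceil C\log(e+|y|)\rceil$ noise-free iterations from $0$, each of work $Ct$, produce a deterministic $\zz_0$ with $\En(\zz_0)\le\bar e:=C\sigma\sqrt t$. We store $\zz_0$.

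Fix an integer $M$. Define $\zz_{j+1}$ as $\T\zz_j$, except that its entry $P(k)$ at a history $w=(w_0,\dots,w_{k-1})$ is
\[
\Psi(\zz_0)(k)+\sum_{i=1}^jM^{-(j-i+1)}\sum_{\nu=1}^{M^{j-i+1}}\big[\Psi(\zz_i)(k)-\Psi(\zz_{i-1})(k)\big](w,\xi_{j,i,\nu}).
\]
The $\xi_{j,i,\nu}$ are independent copies of $W$, drawn once and used for all $k$ and $w$. For fixed values of these samples, the entries of $\zz_j$ are Lipschitz functions of the history, so $\zz_j\in\Hs$. Given the samples of the earlier iterations, $\zz_{j+1}-\T\zz_j$ is a sum of independent centered terms. With $e_j=\|\En(\zz_j)\|_2$, Lemma~\ref{lem:contract} therefore gives
\[
e_{j+1}\le q_0e_j+C\Big(\sum_{i=1}^jM^{-(j-i+1)}(e_i+e_{i-1})^2\Big)^{1/2}.
\]
Let $q_1=(1+q_0)/2$. If $e_i\le q_1^i\bar e$ for $i\le j$, the right-hand side is at most $q_1^j\bar e\,(q_0+2C(Mq_1^2-1)^{-1/2})$. For a sufficiently large constant $M$, induction gives $e_j\le q_1^j\bar e$ for all $j$.

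We evaluate only the entry $P(0)$ of $\zz_j$, by recursion. Let $n_j$ bound the work for the entries of $\zz_j$ at one index and one history. Then $n_0\le C$ and
\[
n_{j+1}\le C+2n_j+\sum_{i=1}^jM^{j-i+1}(C+n_i+n_{i-1}),
\]
so $n_j\le C(10M)^j$. Taking $j=\lceil C\log(e\sigma\sqrt t/\delta)\rceil$ gives the required error. The total work is at most $Ct\log(e+|y|)+C(\sigma\sqrt t/\delta)^c$, which implies the claim.
\end{proof}

The next lemma contains two standard tools. The first is the selection rule of Nemirovski and Yudin \cite{NemYudin}.

\begin{lemma}\label{lem:tools}
(i) Let $k\ge3$. From $2k-1$ independent estimates of $z$ with error $\delta$, one can select an estimate $\hat z$ with $\Prob(|\hat z-z|>s)\le(6\delta/s)^{2k}$ for all $s>0$. In particular, $\|\hat z-z\|_4\le8\delta$.

(ii) Let $L_Q=L+\bar L$ and $u^+=\Pi(u-(\nabla_uQ(x,u)+v)/L_Q)$. Then
\[
|u^+-\pi(x)|\le\Big(1-\frac\mu{L_Q}\Big)|u-\pi(x)|+\frac{|v|}{L_Q},\qquad
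a(x,u^+)\le\frac{L_Q}2|u-\pi(x)|^2+\frac{|v|^2}{2L_Q}.
\]
\end{lemma}

\begin{proof}
(i) Among the balls centered at an estimate and containing $k$ estimates, choose a smallest one and select its center. If $k$ estimates lie within $s/3$ of $z$, this ball has radius at most $2s/3$ and contains one of them. Otherwise $k$ estimates lie farther away, which has probability at most $4^k(3\delta/s)^{2k}$.

(ii) The first inequality is the contraction property of the projected gradient step. Write $\pi=\pi(x)$. The descent lemma, convexity, and the variational inequality of the projection give
\[
Q(x,u^+)-Q(x,\pi)\le v^\top(\pi-u^+)+\tfrac{L_Q}2\big(|u-\pi|^2-|u^+-\pi|^2\big).
\]
Young's inequality completes the proof.
\end{proof}

\subsection{Improving the accuracy at the Monte Carlo price}

Fix $\gamma\in(0,1]$, integers $I\ge0$ and $J\ge1$, and $K\ge1$. Put
\[
\delta=\delta_I,\qquad R=2^J,\qquad w_i=K\,\delta_i^{-2}\,\delta_{\min\{i,I\}}^{-\gamma}.
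\]
In this subsection we make the following induction hypothesis.
\begin{itemize}
\item[(H)] For $0\le i\le I$ there is a procedure $H_i(y)$ that estimates $\nabla F(y)$ with error $\delta_i$ and work at most $K\delta_i^{-2-\gamma}(1+|y|)$, for all $y$.
\end{itemize}
We write $\Lambda$ for numbers of the form $(2l\sigma J)^c$. The exponent $c$ may increase from line to line, but it never depends on $I$, $J$, or $K$. Our aim is to divide the error by $R/\Lambda$ while multiplying the work by $\Lambda R^2$. We begin by turning gradient estimates into controllers.

\begin{lemma}\label{lem:controller}
Suppose that, for $0\le i\le j$, procedures $b_i(y)$ estimate $B^\top\nabla F(y)$ with error $\Lambda\delta_i$ and work $\Lambda w_i(1+|y|)$. Then for $0\le i\le j$ there are procedures $\hat u_i(x)\in\Uset$ with work $\Lambda w_i(1+|x|)$ and
\[
\|a(x,\hat u_i(x))\|_2\le\Lambda\delta_i^2,\qquad\|\hat u_i(x)-\pi(x)\|_2\le\Lambda\delta_i .
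\]
\end{lemma}

\begin{proof}
We take the steps of Lemma~\ref{lem:tools}(ii). Each gradient estimate is passed through Lemma~\ref{lem:tools}(i) with $k=3$, so that its error is bounded in $L^4$.

Start from $u=0$ and take $\lceil C\log(e(\sigma+|x|))\rceil$ steps with the estimator of Lemma~\ref{lem:base} at accuracy $1$. This gives $\|u-\pi(x)\|_4\le C$ with work $\Lambda(1+|x|)$. Next, for $i'=0,\dots,i$, take $n_0$ steps with $b_{i'}$, where $n_0$ is a constant with $(1-\mu/L_Q)^{n_0}\le1/4$. The $L^4$ errors after these blocks satisfy $E_{i'}\le E_{i'-1}/4+\Lambda\delta_{i'}$, so $E_i\le\Lambda\delta_i$. One more step with $b_i$ gives the bound on $a$, and \eqref{eq:loss} gives the second bound. All query points have $L^2$ norm at most $\Lambda(1+|x|)$, and $\sum_{i'\le i}w_{i'}\le2w_i$. This bounds the work.
\end{proof}

\begin{lemma}\label{lem:mlmc}
Let $I\le j\le I+J$. Let $\Theta,\Theta_0,\dots,\Theta_j$ be random vectors with $\|\Theta-\E\Theta\|_2\le\Lambda$ and $\|\Theta_i-\Theta\|_2\le\Lambda\delta_i$, and put $\Theta_{-1}=0$. Suppose that $\Theta_i-\Theta_{i-1}$ can be sampled with work $\Lambda w_i(1+|y|)$. Then $\E\Theta$ can be estimated with error $\Lambda\delta_j$ and work $\Lambda w_j(1+|y|)$, by a procedure whose mean is exactly $\E\Theta_j$.
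\end{lemma}

\begin{proof}
Let $s_i=2^{-\gamma(I-i)_+/2}$, so that $\sum_{i\le j}s_i\le\Lambda$. Average $\lceil4^{j-i}/s_i\rceil$ independent copies of $\Theta_i-\Theta_{i-1}$ and sum over $i$. Level $i$ contributes at most $\Lambda\delta_j^2s_i$ to the variance and at most $\Lambda w_js_i(1+|y|)$ to the work. The bias is at most $\Lambda\delta_j$.
\end{proof}

Apply Lemma~\ref{lem:controller} with $b_i=B^\top H_i$ and $j=I$. By \eqref{eq:kkt}, the procedure
\[
G_i(x)=\nabla_xg(x,\hat u)+A^\top H_i(Ax+B\hat u),\qquad \hat u=\hat u_i(x),
\]
estimates $\nabla V(x)$ with error $\Lambda\delta_i$ and work $\Lambda w_i(1+|x|)$. Now use Lemma~\ref{lem:mlmc} with $j=I$, $\Theta=\nabla V(y+W)$, and $\Theta_i=G_i(y+W)$. It gives a procedure $\bar G(y)$ that estimates $\nabla F(y)$ with error $\Lambda\delta$ and work $\Lambda w_I(1+|y|)$, and that satisfies the exact identity
\begin{equation}\label{eq:match}
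\E\bar G(y)=\E G_I(y+W).
\end{equation}

Let $N$ be the least positive integer with $q^N\le1/R$. Then $N\le CJ\le\Lambda$. A \emph{rollout} of a controller $\hat u$ from $Y(0)$ is given by
\[
X(k)=Y(k-1)+W(k-1),\quad U(k)=\hat u(X(k)),\quad Y(k)=AX(k)+BU(k)
\]
for $k=1,\dots,N$. Since $g(x,u)=a(x,u)+V(x)-F(Ax+Bu)$, every rollout satisfies
\begin{equation}\label{eq:tele}
\sum_{k=1}^Ng(Z(k))+F(Y(N))=F(Y(0))+\sum_{k=1}^Na(Z(k))+\sum_{k=0}^{N-1}\varphi_k(Y(k)),
\end{equation}
where $\varphi_k(y)=V(y+W(k))-F(y)$. The following lemma is the central step, and the only one in this subsection that uses the regularity of the noise directly.

\begin{lemma}\label{lem:debias}
Assume (H), $R\delta\le1$, and $\omega(2\delta)\le1/R$. Then there is a procedure $D(y)$ with work $\Lambda w_I(1+|y|)$ such that
\[
\|D(y)-B^\top\nabla F(y)\|_2\le\Lambda\delta,\qquad|\E D(y)-B^\top\nabla F(y)|\le\Lambda\delta/R .
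\]
\end{lemma}

\begin{proof}
Powers of $l$ are absorbed by $\Lambda$. It therefore suffices to estimate $v^\top\nabla F(y)$ for one column $v$ of $B$.

\emph{Step 1: line integrals.} For a procedure $\hat h$ with values in $\R^n$ and points $y_1,y_2$, let $\nu=1+\lfloor|y_2-y_1|/\delta\rfloor$ and
\[
\Int[\hat h](y_1,y_2)=\frac1\nu\sum_{j=1}^\nu\hat h\big(y_1+\tfrac j\nu(y_2-y_1)\big)^\top(y_2-y_1).
\]
If $\hat h$ estimates a $C$-Lipschitz gradient $\nabla\varphi$ with error $\Lambda\delta$, then
\begin{equation}\label{eq:line}
\big\|\Int[\hat h](y_1,y_2)-\varphi(y_2)+\varphi(y_1)\big\|_2\le\Lambda\delta\,|y_2-y_1| .
\end{equation}
The bound is linear in $|y_2-y_1|$, so second moments of the endpoints will suffice.

\emph{Step 2: the estimator.} Let $\zeta$ be uniform on $[-R\delta,R\delta]$. Run three rollouts of $\hat u_I$, with the same noise and independent calls of $\hat u_I$, from
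\[
Y^\pm(0)=y\pm\delta v,\qquad Y^0(0)=y+\zeta v .
\]
Apply Lemma~\ref{lem:iss} with $d=B(\hat u_I-\pi)$, and recall that $q^NR\le1$. This gives
\begin{equation}\label{eq:close}
\|Y^+(k)-Y^-(k)\|_2\le\Lambda\delta\quad(0\le k\le N),\qquad\|Y^\pm(N)-Y^0(N)\|_2\le\Lambda\delta .
\end{equation}
It also shows that all states have $L^2$ norm at most $\Lambda(1+|y|)$. Define
\[
\Gamma_k=\Int\big[G_I(\cdot+W(k))-\bar G(\cdot)\big](Y^-(k),Y^+(k)),\qquad
T^\pm=\Int[H_I](Y^0(N),Y^\pm(N)),
\]
and
\[
D_v=\frac1{2\delta}\Big(\sum_{k=1}^N\big(g(Z^+(k))-g(Z^-(k))\big)+T^+-T^--\sum_{k=0}^{N-1}\Gamma_k\Big).
\]
By \eqref{eq:close}, the number of nodes in each line integral has $L^2$ norm at most $\Lambda$. The Cauchy--Schwarz inequality then bounds the work by $\Lambda w_I(1+|y|)$.

\emph{Step 3: the error.} Put
\begin{align*}
\mathcal R^\pm&=\sum_{k=1}^Na(Z^\pm(k))+T^\pm-F(Y^\pm(N))+F(Y^0(N)),\\
\mathcal M_k&=\varphi_k(Y^+(k))-\varphi_k(Y^-(k))-\Gamma_k .
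\end{align*}
Then \eqref{eq:tele} gives
\begin{equation}\label{eq:split}
2\delta D_v=F(y+\delta v)-F(y-\delta v)+\mathcal R^+-\mathcal R^-+\sum_{k=0}^{N-1}\mathcal M_k .
\end{equation}
Apply \eqref{eq:line} conditionally on the rollouts and their noise, and then use \eqref{eq:close} and Lemma~\ref{lem:controller}. We obtain $\|\mathcal R^\pm\|_2\le\Lambda\delta^2$ and $\|\mathcal M_k\|_2\le\Lambda\delta^2$. Since $\nabla F$ is Lipschitz, $\|D_v-v^\top\nabla F(y)\|_2\le\Lambda\delta$.

\emph{Step 4: the bias.} We treat the three parts of \eqref{eq:split} separately. First, $W(k)$ is independent of $(Y^+(k),Y^-(k))$. Hence \eqref{eq:bellman} and \eqref{eq:match} give $\E\mathcal M_k=0$.

Second, let $f(s)=v^\top\nabla F(y+sv)$. For $0\le s\le\delta$ define $h_s(w)=v^\top(\nabla V(y+w)-\nabla V(y+w-sv))$. Then $|h_s|\le\bar Ls$, and
\[
|f(s)+f(-s)-2f(0)|=|\E h_s(W+sv)-\E h_s(W)|\le2\bar Ls\,\omega(\delta).
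\]
Integration over $[0,\delta]$ shows that the central difference quotient of $F$ differs from $f(0)$ by at most $\bar L\delta/R$.

Third, from time $1$ on, the pairs of rollouts $(+,0)$ and $(-,0)$ evolve by the same rule with fresh randomness. There is therefore a single measurable function $\psi$ with
\[
\E\mathcal R^\pm=\E\,\psi\big(X^\pm(1),\,X^0(1)-X^\pm(1)\big).
\]
The bounds of Steps 2 and 3 hold for all deterministic values of the two states at time $1$ whose distance is at most $2R\delta$. Thus $|\psi(x,h)|\le\Lambda\delta^2$ whenever $|h|\le2R\delta$. No continuity of $\psi$ is needed. The arguments of $\psi$ are
\[
\big(y\pm\delta v+W(0),\ (\zeta\mp\delta)v\big).
\]
They lie in this set and have independent components. The total variation distance between their laws for the two signs is at most $\omega(2\delta)+1/R\le2/R$. Hence $|\E\mathcal R^+-\E\mathcal R^-|\le\Lambda\delta^2/R$. Dividing by $2\delta$ completes the proof.
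\end{proof}

\begin{remark}
The third rollout allows us to stop after $N\le CJ$ steps, a number independent of $\delta$. It starts far enough from the other two to hide the sign of the initial shift, and it ends close enough to them to serve as a common base point for the terminal costs.
\end{remark}

Lemma~\ref{lem:debias} improves only the derivatives along the inputs. Stability of $A$ recovers the others.

\begin{lemma}\label{lem:gain}
Under the assumptions of Lemma~\ref{lem:debias}, the vector $\nabla F(y)$ can be estimated with error $\Lambda\delta/R$ and work $\Lambda R^2K\delta^{-2-\gamma}(1+|y|)$.
\end{lemma}

\begin{proof}
For $I<i\le I+J$, let $b_i$ be the average of $4^{i-I}$ independent copies of $D$. It has error $\Lambda\delta_i$ and work $\Lambda w_i(1+|y|)$. Lemma~\ref{lem:controller} now provides controllers $\hat u_i$ for all $i\le I+J$.

For a rollout of $\pi$ from $y$, put
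\[
\Theta=\sum_{k=1}^N(A^\top)^{k-1}\nabla_xg(Z(k))+(A^\top)^N\nabla F(Y(N)).
\]
By \eqref{eq:kkt} and \eqref{eq:bellman}, $\E\Theta=\nabla F(y)$. Compare two such rollouts with independent noise sequences, using Lemma~\ref{lem:iss} with $d$ equal to the difference of the noises. This gives $\|\Theta-\E\Theta\|_2\le C\sigma$.

Define $\Theta_i$ by the same formula and with the same noise, but with $\hat u_i$ in place of $\pi$ and $H_{\min\{i,I\}}$ in place of $\nabla F$. By Lemma~\ref{lem:iss} and $\alpha^N\le1/R$,
\[
\|\Theta_i-\Theta\|_2\le\Lambda\delta_i+\alpha^N\delta_{\min\{i,I\}}\le\Lambda\delta_i\qquad(i\le I+J).
\]
Lemma~\ref{lem:mlmc} with $j=I+J$ proves the claim.
\end{proof}

\subsection{The complexity bound}

We now close the induction and add the variance penalty.

\begin{theorem}\label{thm:feedback}
Let Assumption~\ref{ass:main} hold and let $\gamma\in(0,1]$. There is $c=c(\alpha,\mu,L,\gamma)$ with the following property. Suppose that $r\in(0,1]$ is given and satisfies
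\begin{equation}\label{eq:r}
\omega(r)\le(2l\sigma)^{-c}.
\end{equation}
Then for every $\eps\in(0,1]$ there is a procedure $\hat u(x)\in\Uset$ such that, for all $x\in\R^n$,
\[
\E|\hat u(x)-\pi^*(x)|^2\le\eps^2,\qquad\E\,a^*(x,\hat u(x))\le\eps^2,
\]
and whose work is at most
\[
(2l\sigma/r)^c\,(1+|x|)^2\,\eps^{-2-\gamma}.
\]
A number $r$ with \eqref{eq:r} exists whenever the noise is diffuse along the inputs, in particular whenever it has a density.
\end{theorem}

\begin{proof}
\emph{The case $S=0$.} Let $\Lambda_*=(2l\sigma J)^{c_*}$ be a value of $\Lambda$ for which Lemma~\ref{lem:gain} holds. Choose the least $J$ with $(2\Lambda_*)^4\le R^\gamma$, where $R=2^J$. Then $R\le(2l\sigma)^c$, so \eqref{eq:r} implies $\omega(r)\le1/R$. Put $J'=J-\lceil\log_2\Lambda_*\rceil\ge1$, and let $I_0$ be the least integer with $\delta_{I_0}\le r/(2R)$.

By Lemma~\ref{lem:base}, there is $K\le(2l\sigma/r)^c$ for which the procedures required in (H) exist for all $i<I_0+J'$. Let $i\ge I_0+J'$, and suppose that they exist at all smaller levels. Lemma~\ref{lem:gain} applies with $I=i-J'$. The resulting procedure has error at most $\Lambda_*\delta_I/R\le\delta_i$. Since $2^{J'}\ge R/(2\Lambda_*)$, its work divided by $1+|y|$ is at most
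\[
\Lambda_*R^2\,2^{-(2+\gamma)J'}K\delta_i^{-2-\gamma}\le(2\Lambda_*)^4R^{-\gamma}K\delta_i^{-2-\gamma}\le K\delta_i^{-2-\gamma}.
\]
Thus (H) holds for every $I$ with the same $K$. Lemma~\ref{lem:controller} proves the theorem for $S=0$, even with the factor $1+|x|$ in place of $(1+|x|)^2$.

\emph{Estimation of $m^*$.} Apply the first part, with $\gamma/2$, to the costs $g_m$ with $|m|_S\le C\sigma$. Let $\delta\in(0,1]$. Run the controller of level $i$ from $X(0)=0$ for $k=\lceil C\log(e\sigma/\delta)\rceil$ steps, and let $\Theta_i=Z(k)$. We use the same noise at all levels. Lemma~\ref{lem:iss} gives $\|\Theta_i-Z^m(k)\|_2\le\Lambda\delta_i$ as long as $\delta_i\ge\delta/2$. Hence Lemma~\ref{lem:mlmc} with $j=I=\lceil\log_2(1/\delta)\rceil$ estimates $\Phi(m)$ with error $\Lambda\delta$.

Iterate this estimate $\lceil C\log(e\sigma/\delta)\rceil$ times from $m=0$. After each step, project radially onto a ball $\{|m|_S\le C\sigma\}$ that contains $m^*$. By the contraction property in Theorem~\ref{thm:dissi}, and after rescaling $\delta$, we obtain $\hat m$ with $\E|\hat m-m^*|_S^2\le\delta^2$. The work is at most $(2l\sigma/r)^c\delta^{-2-\gamma/2}\log^2(e/\delta)$.

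\emph{The general case.} Replacing $m^*$ by $m$ changes the operator $\T$ on the horizon $t$ by at most $C\sqrt t\,|m-m^*|_S$. For $m$ in the above ball, \eqref{eq:apost} and \eqref{eq:trunc} therefore give
\[
|\nabla F^m(y)-\nabla F^{m^*}(y)|\le C\sqrt t\,|m-m^*|_S+Cq^t(\sigma+|y|).
\]
Given $(x,u)$, let $y=Ax+Bu$ and $t=\lceil C\log(e(\sigma+|y|)/\eps)\rceil$. Compute $\hat m$ with accuracy $\eps/\sqrt t$, and then estimate $\nabla_uQ^{\hat m}(x,u)$ with error $\eps$ by the first part. The result estimates $\nabla_uQ^{m^*}(x,u)$ with error $C\eps$ and work at most $(2l\sigma/r)^c(1+|y|)\eps^{-2-3\gamma/4}$.

Finally, take $\lceil C\log(e(\sigma+|x|)/\eps)\rceil$ steps of Lemma~\ref{lem:tools}(ii) from $u=0$ with these estimates. The result has expected loss at most $C\eps^2$, and all query points satisfy $\|y\|_2\le C(\sigma+|x|)$. Rescaling $\eps$ and using \eqref{eq:loss} completes the proof.
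\end{proof}

The procedure can be used in receding horizon fashion, by calling it at the current state in each time step.

\begin{corollary}\label{cor:loop}
Under the assumptions of Theorem~\ref{thm:feedback}, let $X(0)=x$ and $U(k)=\hat u(X(k))$. Then
\[
\|Z(k)-Z^s(k)\|_2\le Cq^k(\sigma+|x|)+C\eps,\qquad
\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\ell(Z(k))\le\ell^s+\eps^2 .
\]
The work in each time step is at most $(2l\sigma/r)^c(1+|x|)^2\eps^{-2-\gamma}$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:iss} for $g_{m^*}$ gives the first estimate. It also gives $\|X(k)\|_2\le C(\sigma+|x|)$, which bounds the work. By \eqref{eq:var} and \eqref{eq:bellman},
\[
\ell(Z(k))\le\E g_{m^*}(Z(k))=\bar g^{m^*}+\E a^*(Z(k))+\E V^{m^*}(X(k))-\E V^{m^*}(X(k+1)).
\]
For $Z=Z^s$ equality holds, which shows $\bar g^{m^*}=\ell^s$. Since $V^{m^*}$ grows at most quadratically, averaging over $k$ proves the second estimate.
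\end{proof}

By \eqref{eq:dissi}, no admissible control has an average cost below $\ell^s$. The comparison in Corollary~\ref{cor:loop} is thus with all causal controls.

\section{Sampling the stationary distribution}\label{sec:sampling}

Corollary~\ref{cor:loop} already samples $\varrho^s$ to Wasserstein accuracy $\eps$, with an exponent arbitrarily close to $2$. To simulate the closed loop, however, we do not need the input itself. We only need the sum of input and noise. We now exploit this.

\begin{assumption}\label{ass:gauss}
We have $W=W'+\varsigma B\Xi$, where $\varsigma\in(0,1]$ is known and $\Xi$ is a standard Gaussian vector in $\R^l$ independent of $W'$. The vector $W'$ can be sampled.
\end{assumption}

The law of $W'$ may be singular and need not be known. Every known nondegenerate Gaussian law on $\R^n$ has such a decomposition. Since $\omega(r)\le r/\varsigma$, Theorem~\ref{thm:feedback} applies with $r=\varsigma(2l\sigma)^{-c}$.

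The next lemma uses rejection sampling, with an acceptance probability computed at a randomly chosen accuracy. Related randomizations appear in unbiased estimation \cite{RheeGlynn} and in Bernoulli factories \cite{NacuPeres}.

\begin{lemma}\label{lem:reject}
Let Assumptions~\ref{ass:main} and~\ref{ass:gauss} hold, and let $\gamma,\eps\in(0,1]$. There is a procedure $\Omega(x)$ with
\[
\Was\big(\Omega(x),\pi^*(x)+\varsigma\Xi\big)\le C\eps
\]
and work at most $(2l\sigma/\varsigma)^c(1+|x|)^2\eps^{-1-\gamma}$.
\end{lemma}

\begin{proof}
Let $j=1+\lceil\log_2(1/\eps)\rceil$. Let $k\ge3$ be minimal with $\beta:=4^{-k}\le\eps^4/l^2$, and put $D=1+\sqrt l+\sqrt{2\log(1/\beta)}$. Gaussian concentration gives $\Prob(|\Xi|>D-1)\le\beta$.

An \emph{estimate of level $i$} is obtained by applying Lemma~\ref{lem:tools}(i) to $2k-1$ calls of the procedure of Theorem~\ref{thm:feedback}, with parameter $\gamma/2$ and accuracy $\varsigma\delta_i/(240D)$. We call it \emph{good} if its distance from $\pi^*(x)$ is at most $\varsigma\delta_i/(20D)$. It is good with probability at least $1-\beta$, and its $L^4$ error is at most $1$.

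Let $\phi$ be the standard Gaussian density on $\R^l$, and let $f_v(z)=\phi(z-v)/\phi(z)=\exp(v^\top z-|v|^2/2)$. Compute one estimate $u_0$ of level $0$ and set $v_0=0$. Then repeat the following trial until a proposal is accepted.
\begin{enumerate}
\item Draw $z$ with density $\phi$, and independently draw $i\ge1$ with probability $2^{-i}$.
\item If $i>j$, set $\chi=1/2$. Otherwise, for each $i'\in\{i-1,i\}\setminus\{0\}$, compute a fresh estimate $u_{i'}$ of level $i'$ and set $v_{i'}=(u_{i'}-u_0)/\varsigma$. Let $\chi$ be the point of $[1/4,3/4]$ nearest to
\begin{equation}\label{eq:accept}
\tfrac12+2^{i-1}\big(f_{v_i}(z)-f_{v_{i-1}}(z)\big).
\end{equation}
\item With probability $\chi$, accept and return $\Omega(x)=u_0+\varsigma z$.
\end{enumerate}

\emph{Work.} The expected number of trials is at most $4$. By Wald's identity and Theorem~\ref{thm:feedback}, the work is at most
\[
k^2D^3(2l\sigma/\varsigma)^c(1+|x|)^2\sum_{i=0}^j2^{-i}\,2^{(2+\gamma/2)i}.
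\]
The factors $k$ and $D$ depend only logarithmically on $\eps$, so this implies the stated bound.

\emph{Accuracy.} Given $u_0$, let $\bar\chi(z)$ be the probability that a proposal $z$ is accepted. The accepted proposal has a density proportional to $\bar\chi\phi$. This density is at most $3\phi$, so its fourth moment is at most $Cl^2$.

Suppose that $u_0$ is good. If the fresh estimates are good as well, then
\[
|v_i|,|v_{i-1}|\le\frac1{10D},\qquad|v_i-v_{i-1}|\le\frac{3\delta_i}{20D}.
\]
For $|z|\le D$ and $|v|\le1/(10D)$ we have $|\nabla_vf_v(z)|\le2D$. In this case \eqref{eq:accept} lies in $[0.35,0.65]$ and equals $\chi$.

Let $\E^\circ$ denote expectation when each fresh estimate is conditioned to be good. For $|z|\le D$, the sum over $i$ telescopes to $\E^\circ[\chi\mid z]=\frac12\E^\circ f_{v_j}(z)$. The conditioning changes $\bar\chi(z)$ by at most $2\beta$. With the probability density $p(z)=\E^\circ\phi(z-v_j)$, we obtain
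\[
\int|2\bar\chi\phi-p|\le4\beta+\int_{|z|>D}(2\phi+p)\le7\beta .
\]
Hence the law of the accepted proposal is within $7\beta$ of $p$ in total variation. A maximal coupling and the fourth moment bounds show that their Wasserstein distance is at most $C\sqrt l\,\beta^{1/4}\le C\eps$. Moreover, $p$ is within Wasserstein distance $\delta_j\le\eps$ of the law of $(\pi^*(x)-u_0)/\varsigma+\Xi$. This proves the required bound conditionally on a good $u_0$.

If $u_0$ is not good, use any coupling. By the Cauchy--Schwarz inequality, this event contributes at most $Cl\beta^{1/2}\le C\eps^2$ to the squared distance.
\end{proof}

\begin{theorem}\label{thm:sampling}
Let Assumptions~\ref{ass:main} and~\ref{ass:gauss} hold and let $\gamma\in(0,1]$. There is $c=c(\alpha,\mu,L,\gamma)$ such that, for every $\eps\in(0,1]$, one can generate a random vector whose law is within $\eps$ of $\varrho^s$ in $\Was$, with work at most
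\[
(2l\sigma/\varsigma)^c\,\eps^{-1-\gamma}.
\]
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:reject} with $\gamma/2$ and simulate
\[
X(k+1)=AX(k)+B\Omega(X(k))+W'(k),\qquad X(0)=0 .
\]
Optimal couplings can be chosen to depend measurably on their marginals \cite[Corollary~5.22]{Villani}. We may therefore realize this chain together with standard Gaussian vectors $\Xi(k)$, independent of the past and of $W'(k)$, such that
\[
\|\Omega(X(k))-\pi^*(X(k))-\varsigma\Xi(k)\|_2\le C\eps .
\]
The chain is then a perturbed optimal closed loop with noise $W(k)=W'(k)+\varsigma B\Xi(k)$. Lemma~\ref{lem:iss} gives $\|X(k)-X^s(k)\|_2\le C(q^k\sigma+\eps)$ and $\|X(k)\|_2\le C\sigma$. Stop after $\lceil C\log(e\sigma/\eps)\rceil$ steps and rescale $\eps$.
\end{proof}

\section{An example with matching lower bounds}\label{sec:example}

Consider the scalar problem
\begin{equation}\label{eq:example}
X(k+1)=U(k)+W(k),\qquad\Uset=[0,1],\qquad g(x,u)=x^2+u^2,\qquad S=0 .
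\end{equation}
The noise is $W=W'+\Xi$, where $\Prob(W'=\pm1)=(1\mp\theta)/2$ and $\theta\in[-1/2,1/2]$ is unknown. Assumptions~\ref{ass:main} and~\ref{ass:gauss} hold with constants that do not depend on $\theta$. Here $V(x)=x^2+\text{const}$ and $\nabla F(y)=2(y-\theta)$. Hence $\pi^*=\theta_+/2$, and $\varrho^s$ is the law of $\theta_+/2+W$.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/112$. Consider an algorithm for \eqref{eq:example} that learns about $\theta$ only through draws of $W'$ or $W$. Suppose that its expected number of draws is at most $\bar n$ for every $\theta$.
\begin{itemize}
\item[(i)] If it estimates $\pi^*(0)$ with error $\eps$ for every $\theta$, then $\bar n\ge4\cdot10^{-4}\,\eps^{-2}$.
\item[(ii)] If the law of its output is within $\eps$ of $\varrho^s$ in $\Was$ for every $\theta$, then $\bar n\ge4\cdot10^{-4}\,\eps^{-1}$.
\end{itemize}
\end{theorem}

\begin{proof}
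We may assume that the algorithm observes copies $\xi_1,\xi_2,\dots$ of $W'$, since it can add the Gaussian part itself. Let $h$ be a function of the output with $|h|\le1$, and put $f(\theta)=\E_\theta h$.

Suppose first that the number $\nu$ of draws is bounded. Then $f(\theta)=\E_0[h\prod_{i\le\nu}(1-\theta\xi_i)]$. With $s_i=-\xi_i/(1-\theta\xi_i)$ and $\Sigma=\sum_{i\le\nu}s_i$, we get
\[
f'(\theta)=\E_\theta[h\Sigma],\qquad f''(\theta)=\E_\theta\Big[h\Big(\Sigma^2-\sum_{i\le\nu}s_i^2\Big)\Big].
\]
The $s_i$ are centered with variance $1/(1-\theta^2)\le4/3$. Wald's identities give $\E_\theta\Sigma^2=\E_\theta\sum_{i\le\nu}s_i^2\le4\bar n/3$. Hence, for $0\le\theta\le1/2$,
\begin{equation}\label{eq:diffs}
|f(\theta)-f(0)|\le2\theta\sqrt{\bar n},\qquad|f(\theta)+f(-\theta)-2f(0)|\le3\bar n\theta^2 .
\end{equation}
For unbounded $\nu$, stop the algorithm after a fixed number of draws and let this number tend to infinity. By bounded convergence, \eqref{eq:diffs} remains true.

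For (i), let $h$ indicate that the output is at least $4\eps$, and take $\theta=16\eps$. Chebyshev's inequality gives $f(0)\le1/16$ and $f(\theta)\ge15/16$. Thus $7/8\le32\eps\sqrt{\bar n}$.

For (ii), let $h$ be the sine of the output. Then $f$ is within $\eps$ of
\[
f^s(\theta)=\int\sin x\,\varrho^s(dx)=e^{-1/2}\big(\cos(1)\sin(\theta_+/2)-\theta\sin(1)\cos(\theta_+/2)\big).
\]
For $0\le\theta\le1/2$,
\[
f^s(\theta)+f^s(-\theta)-2f^s(0)\ge e^{-1/2}\cos(1)\sin(\theta/2)\ge\theta/7 .
\]
With $\theta=56\eps$, \eqref{eq:diffs} gives $8\eps-4\eps\le3\bar n(56\eps)^2$, which proves the claim.
\end{proof}

The two bounds have different origins. The first is the price of estimating a mean. The second comes from the kink of $\theta\mapsto\theta_+$, that is, from the input constraint.

\section{Conclusion and outlook}\label{sec:conclusion}

We have determined two accuracy exponents for stable linear systems with convex input constraints, smooth convex costs that are strongly convex in the input, and variance penalties. Evaluating the optimal stationary feedback has exponent $2$ when the noise is diffuse along the inputs. Sampling the optimal stationary distribution has exponent $1$ when the noise has a known Gaussian component in these directions and the remainder can be sampled. Both results rest on the mean-square comparison of trajectories driven by the same noise, which is the point of view of \cite{Source}.

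Several questions remain. We have not proved that diffuse noise is necessary for the exponent $2$, and we have not determined the sampling exponent for an unknown density. It is also open whether the loss $\eps^{-\gamma}$ can be removed, and how far the degree of the prefactors can be reduced. Finally, our analysis does not cover hard state constraints, multiplicative noise, or nonlinear dynamics. The cancellation in Lemma~\ref{lem:debias} relies on the quadratic loss, the Lipschitz gradient of the value function, and mean-square stability, so strictly dissipative nonlinear problems are a natural next case.

\end{document}
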